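# Stable unique solvability and the complexity of linear complementarity problems over irreducible symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear complementarity problem with a **P**-matrix is uniquely solvable, and it remains so when nonnegative diagonal terms are added to the matrix. We study linear transformations on a simple Euclidean Jordan algebra that behave in the same way: global unique solvability persists when any two terms $s\,c\otimes c$ are added, where $s\ge0$ and $c$ is a primitive idempotent. We show that an interior-point method solves the associated complementarity problem to accuracy $\varepsilon$. The number of iterations is polynomial in the dimension and in the logarithms of $1/\varepsilon$, of the size of the data, and of a constant that bounds the solutions. Neither monotonicity nor a bound on a handicap is assumed. For real symmetric matrices the same conclusion holds if the variational inequality is uniquely solvable on every matrix interval, or if the transformation is **uniformly nonsingular** and global unique solvability persists under one added term. On the nonnegative orthant, each of these hypotheses characterizes the **P**-matrices.

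## 1. Introduction

Let $K$ be the cone of squares of a Euclidean Jordan algebra $\mathfrak J$. Given a linear transformation $L:\mathfrak J\to\mathfrak J$ and $q\in\mathfrak J$, the linear complementarity problem $\mathrm{LCP}_K(L,q)$ asks for $x$ with

$$x\in K,\qquad y=Lx+q\in K,\qquad \langle x,y\rangle=0. \tag{1}$$

The transformation $L$ has the **GUS**-property if (1) has exactly one solution for every $q$. For $K=\mathbb R^n_+$ these are the **P**-matrices [4].

Interior-point methods solve (1) in polynomially many iterations when $L$ is monotone [9, 14]. To our knowledge, no such bound is known for **P**-matrices. The available bounds involve the handicap $\kappa$ of [13] or related parameters, which can be exponentially large; see [6, 16] for recent work. These bounds extend to symmetric cones through the Cartesian $\mathbf P_*(\kappa)$-property [15]. On an irreducible cone, however, that property is monotonicity, just as the **Cartesian P**-property of Chen and Qi [1] becomes strict monotonicity.

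Several notions do separate from monotonicity on irreducible cones. The **P**-properties of [10, 12] give existence of solutions. Chua and Yi [3] started from the fact that a **P**-matrix stays nonsingular under nonnegative diagonal perturbations, and defined **uniform nonsingularity**. Chua, Lin and Yi [2] proved that this property implies the **GUS**-property and the convergence of two smoothing methods. Their guiding question was how far algorithms for monotone problems can be carried beyond monotonicity. Later, Sznajder, Gowda and Tao [21] showed that the **GUS**-property does not imply **uniform nonsingularity**, and Yang and Yuan [22] characterized the **GUS**-property for the second-order cone. None of these results gives a polynomial iteration bound for nonmonotone problems over the semidefinite cone.

We show that on an irreducible cone a small amount of stability under diagonal perturbations gives such a bound. Write $c\otimes c$ for the map $x\mapsto\langle c,x\rangle c$. Let $\chi(L)\in[0,\infty]$ be the least constant with

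$$\|x\|\le\chi(L)\Big(\|y-Lx\|+\sqrt{\langle x,y\rangle}\Big)\qquad\forall x,y\in K. \tag{2}$$

This constant plays the role of the bound on the solutions that is customary in semidefinite programming. For example, $\chi(L)\le1/\alpha$ if $L$ is strongly monotone with modulus $\alpha\le1$.

**Theorem 1.1.** *Let $\mathfrak J$ be simple, of rank $r\ge2$, with off-diagonal Peirce spaces of dimension $d$. Suppose that $L$ satisfies one of the following conditions, in which $c,c'$ range over all primitive idempotents and $s,s'$ over all nonnegative numbers.*

- **(S1)** *$L+s\,c\otimes c+s'\,c'\otimes c'$ always has the **GUS**-property.*
- **(S2)** *$L$ is invertible, and $L+s\,c\otimes c$ and $L^{-1}+s\,c\otimes c$ always have the **GUS**-property.*
- **(S3)** *$\mathfrak J$ is the algebra $\mathcal S^r$ of real symmetric matrices, and for all $b\in K$ and $q\in\mathfrak J$ there is exactly one $x\in[0,b]:=K\cap(b-K)$ with $\langle Lx+q,z-x\rangle\ge0$ for all $z\in[0,b]$.*
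- **(S4)** *$\mathfrak J=\mathcal S^r$, $L$ is **uniformly nonsingular**, and $L+s\,c\otimes c$ always has the **GUS**-property.*

*Then $\chi(L)<\infty$. Given $q$, $\varepsilon>0$ and $R\ge\max\{\dim\mathfrak J,\|L\|,\|q\|,\chi(L),1/\varepsilon\}$, Algorithm 5.1 finds $x\in K$ with $Lx+q\in K$ and $\langle x,Lx+q\rangle\le\varepsilon$ in*

$$O\big(d^6r^{17/2}\log^2R\big)$$

*iterations, with an absolute implied constant.*

An iteration computes a Nesterov–Todd scaling and solves one linear system, in exact real arithmetic. No feasible starting point is needed. Read in $\mathbb R^n$, each of (S1)–(S4) says precisely that $L$ is a **P**-matrix.

The proof rests on an estimate for the Newton systems (Theorem 4.1). Their scaled inverses $G$ can be arbitrarily large, but only if $\langle e,Ge\rangle$ is large and positive. Hence the central path can move quickly only while $\log\det x$ changes in a fixed direction. The estimate is false on the orthant. It holds on an irreducible cone because any two extreme rays are joined by a circle of extreme rays.

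Section 2 collects the facts about Jordan algebras that we need. Section 3 converts (S1)–(S4) into inequalities for minors and gives nonmonotone examples. Section 4 proves the estimate, and Section 5 analyzes the algorithm. Section 6 lists what remains open.

## 2. Euclidean Jordan algebras

We refer to [8] for the facts recalled here. Throughout, $\mathfrak J$ is simple, with rank $r\ge2$, unit $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. The set of primitive idempotents is denoted by $\mathcal C$. Its elements have unit norm and generate the extreme rays of $K$. We write $\operatorname{Tr}$ for the trace of a linear transformation.

Let $l_x$ be the map $y\mapsto x\circ y$, and let $P_x=2l_x^2-l_{x^2}$. A Jordan frame gives the Peirce decomposition $\mathfrak J=\bigoplus_{i\le j}\mathfrak J_{ij}$, where $\dim\mathfrak J_{ij}=d\ge1$ for $i<j$. For $\mathcal S^r$ we have $d=1$. If $x=\sum\lambda_ic_i$ in this frame, then $l_x$ and $P_x$ act on $\mathfrak J_{ij}$ as the scalars $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$. We put

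$$\|x\|_1=\sum|\lambda_i|,\qquad \|x\|_\infty=\max|\lambda_i|=\max_{c\in\mathcal C}|\langle c,x\rangle|.$$

A *scaling* is a map $\Gamma=P_a$ with $a\in\operatorname{int}K$. It is self-adjoint and maps $K$ onto $K$, and it satisfies

$$\Gamma^{-1}=P_{a^{-1}},\qquad P_{\Gamma x}=\Gamma P_x\Gamma,\qquad \det(\Gamma x)=\det(a)^2\det x.$$

For $c\in\mathcal C$, the eigenspaces of $l_c$ are $\mathbb Rc$, $\mathfrak J(c,\frac12)$ and $\mathfrak J(c,0)$. The last is the linear span of $K\cap c^\perp$. Its orthogonal complement is denoted by

$$\mathfrak R_c=\mathbb Rc\oplus\mathfrak J(c,\tfrac12).$$

**Lemma 2.1.** *Let $c\in\mathcal C$ and let $h\in\mathfrak J(c,\frac12)$ have unit norm. There is $\bar c\in\mathcal C$ orthogonal to $c$ such that $c,h,\bar c$ span a subalgebra isomorphic to $\mathcal S^2$. With the orthonormal vectors $u_0=(c+\bar c)/\sqrt2$, $u_1=(c-\bar c)/\sqrt2$ and $u_2=h$, we have for all $\theta$*

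$$c_\theta:=\frac{u_0+\cos2\theta\,u_1+\sin2\theta\,u_2}{\sqrt2}\in\mathcal C,\qquad h_\theta:=-\sin2\theta\,u_1+\cos2\theta\,u_2\in\mathfrak J(c_\theta,\tfrac12).$$

*Every $c'\in\mathcal C$ equals $c_\theta$ for some such $h$ and $\theta$. If $c'\perp c$, one can take $\theta=\pi/2$.*

*Proof.* The Peirce multiplication rules give $P_hc=h^2-c/2\in\mathfrak J(c,0)$, and this element has trace $\frac12$. Since $P_h$ is a limit of automorphisms of $K$, it follows that $P_hc=\bar c/2$ with $\bar c\in\mathcal C$. Thus $h^2=(c+\bar c)/2$, and the spectral theorem gives $h\circ(c+\bar c)=h$. So $c,\sqrt2h,\bar c$ multiply like $E_{11},E_{12}+E_{21},E_{22}$. The assertions on $c_\theta$ and $h_\theta$ are then checked in $\mathcal S^2$.

Now let $c'\in\mathcal C$ and $\lambda=\langle c,c'\rangle$. If $\lambda=1$, then $c'=c_0$. If $\lambda=0$, take $h\in\mathfrak J(c,\frac12)\cap\mathfrak J(c',\frac12)$, which is possible because $d\ge1$.

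Otherwise write $c'=\lambda c+k+z$ with $k\in\mathfrak J(c,\frac12)$ and $z\in\mathfrak J(c,0)$. The equation $c'^2=c'$ yields $\|k\|^2=2\lambda(1-\lambda)$ and $2k\circ z=(1-\lambda)k$. For $h=k/\|k\|$, the second identity gives $\langle\bar c,z\rangle=1-\lambda$. Taking $\theta=\arccos\sqrt\lambda$, we get $\langle c',c_\theta\rangle=1$, so $c'=c_\theta$. ∎

In particular, elements of $\mathfrak R_c$ have at most two nonzero eigenvalues, and hence

$$\|x\|_1\le\sqrt2\,\|x\|\qquad\forall x\in\mathfrak R_c. \tag{3}$$

**Theorem 2.1** (Gindikin). *There is a positive measure $\nu$, concentrated on $\{tc:t\ge0,\ c\in\mathcal C\}$, such that*

$$\int \exp(-\langle x,z\rangle)\,d\nu(z)=\det(x)^{-d/2}\qquad\forall x\in\operatorname{int}K.$$

*Proof.* See Sections VII.2 and VII.3 of [8]. For $\mathcal S^r$ this is the Gaussian integral. ∎

## 3. Stable unique solvability

The following conditions on a real square matrix $M$ are known to be equivalent [3, 4, 7].

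1. $M$ is a **P**-matrix.
2. $M$ has the **GUS**-property.
3. $M+D$ is a **P**-matrix for every nonnegative diagonal $D$.
4. $M$ is invertible and $M^{-1}$ is a **P**-matrix.
5. The variational inequality for $Mx+q$ is uniquely solvable on every box $[0,b]$, for every $q$.
6. $M$ is **uniformly nonsingular**.

Here a linear transformation $L$ is **uniformly nonsingular** if there is $\alpha>0$ such that $\|(L+D)x\|\ge\alpha\|x\|$ for all $x$ and all $D$ that act as a nonnegative scalar on each Peirce space of some Jordan frame.

In $\mathbb R^n$, the map $c\otimes c$ is a diagonal matrix with one nonzero entry. So each of (S1)–(S4) extends the notion of a **P**-matrix. The idempotents $c,c'$ in (S1) need not be orthogonal.

**Definition 3.1.** A linear transformation on $\mathfrak J$ is **stably uniquely solvable** if it satisfies at least one of (S1)–(S4).

We shall use these conditions through minors of order one and two. For a linear transformation $G$, put

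$$[a,b]_G=\langle a,Ga\rangle\langle b,Gb\rangle-\langle a,Gb\rangle\langle b,Ga\rangle .$$

This expression is quadratic in each argument, and it does not change when a multiple of $a$ is added to $b$.

**Definition 3.2.** Suppose that $G(w):=(L+P_w)^{-1}$ exists for every $w\in\operatorname{int}K$. We say that $L$ satisfies

- **(M1)** if $\langle c,G(w)c\rangle\ge0$ for all such $w$ and all $c\in\mathcal C$;
- **(M2)** if $[c,h]_{G(w)}\ge0$ for all such $w$, all $c\in\mathcal C$ and all $h\in\mathfrak J(c,\frac12)$.

A pair $(x,y)\in K\times K$ is *complementary* if $\langle x,y\rangle=0$. The next lemma combines the standard proof that **GUS** implies the **P**-property [12] with scaling, as in [11].

**Lemma 3.1.** *For $w\in\operatorname{int}K$ and $u\in\mathfrak J$ there are complementary pairs $(x,y)$ and $(x',y')$ with $x-x'=u$ and $y-y'=-P_wu$.*

*Proof.* Let $\Gamma=P_{w^{-1/2}}$, and split $\Gamma^{-1}u=z^+-z^-$ into its positive and negative parts. Take $(x,y)=(\Gamma z^+,\Gamma^{-1}z^-)$ and $(x',y')=(\Gamma z^-,\Gamma^{-1}z^+)$. ∎

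**Theorem 3.1.**

(a) *If $L+s\,c\otimes c$ has the **GUS**-property for all $c\in\mathcal C$ and $s\ge0$, then $L$ satisfies (M1).*

(b) *Each of (S1) and (S3) implies (M1) and (M2).*

(c) *If $L$ is **stably uniquely solvable**, then $\chi(L)<\infty$.*

*Proof.* (a) If $L'$ has the **GUS**-property, then $L'+P_w$ is nonsingular. Indeed, by Lemma 3.1 a nonzero kernel vector would give two solutions of $\mathrm{LCP}_K(L',y-L'x)$. Hence $G=G(w)$ exists, and

$$\det(I+sG\,c\otimes c)=1+s\langle c,Gc\rangle$$

does not vanish for $s\ge0$. This gives (M1).

(b) Assume (S1). The same argument shows that

$$1+s\langle c,Gc\rangle+s\langle c',Gc'\rangle+s^2[c,c']_G$$

does not vanish for $s\ge0$, so $[c,c']_G\ge0$. Take $c'=c_\theta$. As $\theta\to0$,

$$\theta^{-2}[c,c_\theta]_G=[c,(c_\theta-c)/\theta]_G\to2[c,h]_G,$$

and (M2) follows.

Assume (S3), and suppose that $(L+P_w+P_{w'})u=0$ with $w,w'\in\operatorname{int}K$. Apply Lemma 3.1 to $(w,u)$ and to $(w',-u)$, obtaining pairs $(x_i,y_i)$ and $(x_i',y_i')$ for $i=1,2$. Put

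$$b=x_1+x_2=x_1'+x_2',\qquad q=y_1-y_2-Lx_1=y_1'-y_2'-Lx_1'.$$

For $z\in[0,b]$ we have

$$\langle Lx_1+q,z-x_1\rangle=\langle y_1,z\rangle+\langle y_2,b-z\rangle\ge0,$$

and likewise for $x_1'$. By uniqueness, $u=x_1-x_1'=0$.

Since $P_w=2P_{w/\sqrt2}$, it follows that $G=G(w)$ exists. Moreover, $\det(I+GP_{w'})$ is nonzero on $\operatorname{int}K$ and tends to $1$ as $w'\to0$. It is therefore nonnegative on $K$.

Take $w'=sc+(t/s)\bar c$ with $s>0$ and $t\ge0$. Because $d=1$,

$$P_{w'}=s^2\,c\otimes c+t\,h\otimes h+(t/s)^2\,\bar c\otimes\bar c .$$

Dividing the determinant by $s^2$ and letting $s\to\infty$ gives $\langle c,Gc\rangle+t[c,h]_G\ge0$ for all $t\ge0$. This proves (M1) and (M2).

(c) If $\chi(L)=\infty$, homogeneity and compactness give a nonzero solution $x$ of $\mathrm{LCP}_K(L,0)$. This contradicts the **GUS**-property. It also contradicts (S3), with $b=x$ and $q=0$. ∎

**Lemma 3.2.** *If $L$ satisfies (M1) or (M2), then so does $\Gamma L\Gamma$ for every scaling $\Gamma$.*

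*Proof.* We have $(\Gamma L\Gamma+P_w)^{-1}=\Gamma^{-1}G(\Gamma^{-1}w)\Gamma^{-1}$. For $c\in\mathcal C$, the element $\Gamma^{-1}c$ is a positive multiple of some $c_1\in\mathcal C$. This settles (M1).

The self-adjoint map $\Gamma^{-1}$ sends $K\cap c_1^\perp$ into $K\cap c^\perp$. It therefore sends $\mathfrak R_c$ into $\mathfrak R_{c_1}$, and (M2) follows. ∎

We end the section with two nonmonotone examples. In both it suffices to prove uniqueness. Indeed, if (1) never has two solutions, then the normal map $z\mapsto Lz^+-z^-$ is continuous, injective and positively homogeneous, so it is onto by invariance of domain. On a compact interval, a solution always exists.

**Example 3.1** (Unbounded inverse Newton matrices). On $\mathcal S^2$, for $N>0$, let

$$L\begin{pmatrix}u_1&z\\ z&u_2\end{pmatrix}=\begin{pmatrix}u_1-Nu_2&Nz\\ Nz&u_2\end{pmatrix}.$$

Let $U=X-X'\ne0$ be the difference of two solutions of a problem in (S1) or (S3). Then

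$$0\ge\langle U,LU\rangle=u_1^2+u_2^2-N(u_1u_2-2z^2),$$

so $U$ is definite, say $U\succ0$.

In (S1) we get $X\succ0$, hence $Y=0$ and $LU\preceq-Y'\preceq0$. In (S3), testing the two inequalities at $X-tE_{22}$ and $X'+tE_{22}$ for small $t>0$ gives $(LU)_{22}\le0$. Both conclusions contradict $(LU)_{22}=u_2>0$.

So $L$ satisfies (S1) and (S3), while $\|(L+I)^{-1}\|\ge N/4$. This norm is at most $1$ for monotone transformations.

**Example 3.2** (Many nonmonotone directions). Let $r=12k$, and let $p_1,\dots,p_k$ be distinct primes. For $x\in\mathbb R^k$, let $f_1,\dots,f_{2k}$ be the numbers $x_1,\dots,x_k,p_1x_1,\dots,p_kx_k$, and put

$$U(x)=\bigoplus_if_iI_6,\qquad V(x)=\bigoplus_if_i\operatorname{diag}(I_3,-I_3).$$

Let $\Pi$ be the orthogonal projector onto $\mathcal U=\{U(x):x\in\mathbb R^k\}$. Let $J$ send $U(x)$ to $V(x)$ and vanish on $\mathcal U^\perp$. For $0<\eta<1$, the symmetric part of

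$$L_\eta=J-J^*+I-\Pi-\eta I$$

has $r/12$ negative eigenvalues. We claim that $L_\eta$ satisfies (S1) for small $\eta$.

For $t>0$ put $M_t(U,V)=\left(\begin{smallmatrix}U&tI\\ tI&V\end{smallmatrix}\right)$. Let $(U,V)=(X-X',Y-Y')$ be a difference of complementary pairs. Then

$$I-t^{-2}UV=(I+t^{-2}XY')(I+t^{-2}X'Y)$$

is nonsingular, and so is $M_t(U,V)$. Letting $t\to\infty$ shows that $M_t(U,V)$ has $r$ eigenvalues of each sign.

Suppose that (S1) fails along a sequence $\eta\to0$, and normalize the differences of solutions by $\|U\|=1$. Then $V-L_\eta U$ has rank at most two, and $\langle U,L_\eta U\rangle\le0$. The last inequality gives $\|(I-\Pi)U\|^2\le\eta$. Passing to a limit, we find $x\ne0$ such that, for every $t>0$, the matrix $M_t(U(x),V(x))$ has at most $r+2$ eigenvalues of each sign.

For $t\notin\{|f_i|\}$ this matrix is nonsingular, and its number of positive eigenvalues is

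$$r+3\big(\#\{i:f_i>t\}-\#\{i:f_i<-t\}\big).$$

Hence the nonzero $f_i$ can be matched in pairs of opposite numbers. Combining this matching with the matching $x_j\leftrightarrow p_jx_j$ gives a cycle. Along the cycle we obtain a relation $\prod p_j^{\pm1}=1$ over a nonempty set of indices, which is impossible.

## 4. An estimate for the Newton systems

The aim of this section is the following result.

**Theorem 4.1.** *There is an absolute constant $C_0\ge10^5$ with the following property. Suppose that $L$ is **stably uniquely solvable**, or that it satisfies (M1) and (M2). Then for every scaling $\Gamma$, the inverse $G=(\Gamma L\Gamma+I)^{-1}$ exists and*

$$\|G\|\le C_0d^2r\,\big(\langle e,Ge\rangle+C_0r^2\big). \tag{4}$$

**Remark 4.1.** No such estimate holds in $\mathbb R^2$. For the **P**-matrix $\left(\begin{smallmatrix}1&N\\0&1\end{smallmatrix}\right)$ and $\Gamma=I$, one has $\langle e,Ge\rangle=1-N/4$.

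In Subsections 4.1 and 4.2 we assume that $L$ satisfies (M1). We write

$$G=(L+I)^{-1},\qquad \gamma=\max_{c,c'\in\mathcal C}|\langle c',Gc\rangle|,\qquad m=\max_{c\in\mathcal C}\langle c,Gc\rangle .$$

By spectral decomposition, $|\langle y,Gx\rangle|\le\gamma\|x\|_1\|y\|_1$. In particular, $\|G\|\le r\gamma$. If $\Pi$ is the orthogonal projector onto some $\mathfrak R_{c'}$, then (3) gives

$$\|\Pi G\Pi\|\le2\gamma,\qquad \|\Pi Gc\|,\ \|\Pi G^*c\|\le\sqrt2\,\gamma\qquad\forall c\in\mathcal C. \tag{5}$$

Along a circle of Lemma 2.1, the function $\varphi(\theta)=\langle c_\theta,Gc_\theta\rangle$ is a trigonometric polynomial of degree at most four with values in $[0,m]$. Bernstein's inequality, applied to $\varphi-m/2$, gives

$$|\varphi'(\theta)|\le2m. \tag{6}$$

Finally, for $c\in\mathcal C$ and $t>-1$ we have $e+tc\in\operatorname{int}K$ and

$$P_{e+tc}=I+E,\qquad E=2t\,l_c+t^2\,c\otimes c. \tag{7}$$

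The map $E$ acts as $2t+t^2$ on $\mathbb Rc$, as $t$ on $\mathfrak J(c,\frac12)$, and as zero on $\mathfrak J(c,0)$.

### 4.1. Minors of order one

We first show that the diagonal entries of $G$ control all its entries, with a constant that does not depend on $\mathfrak J$.

**Proposition 4.1.** $\gamma\le\max\{1,10^4m\}$.

*Proof.* Suppose that $\gamma>1$ and $m<10^{-4}\gamma$. Write $G=B+A$, with $B$ self-adjoint and $A$ skew-adjoint.

*Step 1.* Fix $c,c'\in\mathcal C$ and put

$$\kappa=\langle c',Gc\circ G^*c\rangle=\langle c',(Bc)^2-(Ac)^2\rangle .$$

Let $t=\pm1/(500\gamma)$, and let $E$ be as in (7) for the idempotent $c'$. Then $E=\Pi E\Pi$ and $\|E\|\le2.01|t|$, where $\Pi$ projects onto $\mathfrak R_{c'}$. By (5), $\|\Pi G\Pi\|\,\|E\|<0.01$. Hence

$$G(e+tc')=G-GEG+\sum_{j\ge2}(-1)^j\,GE(\Pi G\Pi E)^{j-1}G .$$

We evaluate the quadratic form at $c$. By (5), the sum contributes at most $4\gamma^3\|E\|^2/0.99\le17\gamma^3t^2$ in absolute value. Also $|\langle c,GEGc\rangle-2t\kappa|\le\gamma^2t^2$. So (M1) gives

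$$0\le m-2t\kappa+18\gamma^3t^2 .$$

Using both signs of $t$, we conclude that

$$|\langle c',(Bc)^2-(Ac)^2\rangle|\le0.043\,\gamma^2\qquad\forall c,c'\in\mathcal C. \tag{8}$$

*Step 2.* Let $z_{1/2}$ denote the component of $z$ in $\mathfrak J(c,\frac12)$. Then

$$\langle c,z^2\rangle=\langle c,z\rangle^2+\tfrac12\|z_{1/2}\|^2.$$

Since $\varphi'(0)=2\sqrt2\langle h,Bc\rangle$, inequality (6) gives $\|(Bc)_{1/2}\|\le m/\sqrt2$. Thus $\langle c,(Bc)^2\rangle\le\frac54m^2$. Now (8) with $c'=c$ yields

$$\|(Ac)_{1/2}\|\le0.3\,\gamma\qquad\forall c\in\mathcal C. \tag{9}$$

*Step 3.* On a circle of Lemma 2.1, put $A_{ij}=\langle u_i,Au_j\rangle$. Then

$$\sqrt2\,\langle h_\theta,Ac_\theta\rangle=A_{21}-A_{10}\sin2\theta+A_{20}\cos2\theta .$$

By (9),

$$|A_{21}|+(A_{10}^2+A_{20}^2)^{1/2}\le0.3\sqrt2\,\gamma.$$

The left side bounds the norm of the skew-symmetric $3\times3$ matrix $(A_{ij})$. Any two primitive idempotents lie on a common circle, so $\|Ac\|_\infty\le0.3\sqrt2\,\gamma$ for all $c$.

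By (8), $\|Bc\|_\infty^2\le(0.18+0.043)\gamma^2$. Therefore $\|Gc\|_\infty\le0.91\gamma$ for all $c$, which contradicts the definition of $\gamma$. ∎

Next we compare $m$ with an average of the diagonal entries.

**Proposition 4.2.** $\displaystyle\operatorname{Tr}G+\frac d2\langle e,Ge\rangle\ge\frac{m}{4(d+2)}$.

*Proof.* Consider the quadratic form

$$\Lambda(a)=\operatorname{Tr}(GP_a)+\frac d2\langle a,Ga\rangle.$$

Differentiating the identity of Theorem 2.1 twice gives

$$\int \exp(-\langle x,z\rangle)\langle z,Gz\rangle\,d\nu(z)=\frac d2\det(x)^{-d/2}\Lambda(x^{-1}).$$

By (M1), the integrand is nonnegative and does not increase when an element of $K$ is added to $x$.

Choose $c\in\mathcal C$ with $\langle c,Gc\rangle=m$. Comparing $x=(e-sc)^{-1}$ with $x=e$, we get

$$0\le\Lambda(e-sc)\le(1-s)^{-d/2}\Lambda(e)\qquad(0\le s<1).$$

We have $\Lambda(c)=(1+d/2)m$. With $s=1/(d+2)$, it follows that

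$$\frac m{d+2}=\Lambda(e)-2\Lambda(e-sc)+\Lambda(e-2sc)\le\Big(1+\big(1+\tfrac2d\big)^{d/2}\Big)\Lambda(e)\le4\Lambda(e).\qquad∎$$

### 4.2. Minors of order two

It remains to show that $\operatorname{Tr}G$ is of smaller order than $\gamma$.

**Lemma 4.1.** *Assume also (M2) and $\gamma\ge1$. If $c\in\mathcal C$ and $g:=\langle c,Gc\rangle>0$, then*

$$|\operatorname{Tr}(l_cG)|\le3\gamma^{3/2}/g+dr .$$

*Proof.* Write the compression of $G$ to $\mathfrak R_c=\mathbb Rc\oplus\mathfrak J(c,\frac12)$ as

$$\widehat G=\begin{pmatrix}g&p^T\\ p'&N\end{pmatrix},\qquad\text{and put}\quad S=N-p'p^T/g .$$

For $x=(x_0,x_1)$ and $b=(b_0,b_1)$ in $\mathfrak R_c$, the equation $x=\widehat Gb$ is equivalent to

$$b_0=\frac{x_0-\langle p,b_1\rangle}{g},\qquad x_1=\frac{x_0}{g}\,p'+Sb_1. \tag{10}$$

Let $t>-1$, and let $E$ be as in (7). Denote by $\widehat G_t$ the compression of $G(e+tc)$ to $\mathfrak R_c$, and by $g_t$ its first diagonal entry. If $x=\widehat Gb$, then $(L+I+E)Gb=b+Ex$. Hence

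$$x=\widehat G_tf,\qquad\text{where}\quad f_0=b_0+(2t+t^2)x_0,\quad f_1=b_1+tx_1 .$$

For all but finitely many $t$, the map $I+tS$ is nonsingular. For such $t$ we can prescribe $x_0$ and $f_1$, and solve (10) by

$$x_1=(I+tS)^{-1}\big(x_0p'/g+Sf_1\big).$$

First take $x_0=1$ and $f_1=0$. Then $g_tf_0=1$. By (M1), $g_t>0$ and

$$0<f_0=\frac1g+2t+t^2+\frac t{g^2}\big\langle p,(I+tS)^{-1}p'\big\rangle . \tag{11}$$

Next take $x_0=0$. This shows that the Schur complement of $g_t$ in $\widehat G_t$ is $(I+tS)^{-1}S$. By (M2), its quadratic form is nonnegative. Evaluating the form at $(I+tS)k$ gives

$$\langle k,Sk\rangle+t\|Sk\|^2\ge0.$$

Letting $t\downarrow-1$, we obtain $\|S\|\le1$.

Put $\beta=2+\langle p,p'\rangle/g^2$. By (5), $\|p\|,\|p'\|\le\sqrt2\gamma$, and clearly $g\le\gamma$. So for $|t|\le\frac12$, inequality (11) implies

$$0<\frac1g+\beta t+\frac{5\gamma^2}{g^2}\,t^2 .$$

The choices $t=\pm1/(2\sqrt\gamma)$ give $g|\beta|\le\frac92\gamma^{3/2}/g$. Finally,

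$$2\operatorname{Tr}(l_cG)=2g+\operatorname{Tr}N=g\beta+\operatorname{Tr}S,\qquad |\operatorname{Tr}S|\le\dim\mathfrak J(c,\tfrac12)=d(r-1).\qquad∎$$

**Proposition 4.3.** *Assume also (M2) and $\gamma>1$. Then, with $C_1=3\cdot10^6$,*

$$\operatorname{Tr}G\le C_1\big(r\sqrt\gamma+dr^2\big). \tag{12}$$

*Proof.* Choose $c\in\mathcal C$ with $\langle c,Gc\rangle=m$, and consider any circle of Lemma 2.1 through $c$. By (6) and Proposition 4.1,

$$\varphi(\theta)\ge \frac m2\ge\frac{\gamma}{2\cdot10^4}\qquad\text{for }|\theta|\le\tfrac14.$$

Put $\tau(\theta)=\operatorname{Tr}(l_{c_\theta}G)$ and $M=6\cdot10^4\sqrt\gamma+dr$. Lemma 4.1 gives $|\tau(\theta)|\le M$ for $|\theta|\le\frac14$.

The function $\tau$ has the form $\alpha_0+\alpha_1\cos2\theta+\alpha_2\sin2\theta$. Its values at $0$ and $\pm\frac14$ give $|\alpha_1|(1-\cos\frac12)\le2M$. Hence

$$|\tau(\pi/2)|=|\tau(0)-2\alpha_1|\le34M.$$

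Thus $|\operatorname{Tr}(l_{c'}G)|\le34M$ for $c'=c$ and for every $c'\in\mathcal C$ orthogonal to $c$. Summing over a Jordan frame that contains $c$, and using $l_e=I$, we obtain (12). ∎

### 4.3. Proof of Theorem 4.1

By Theorem 3.1 and Lemma 3.2, the transformation $\tilde L=\Gamma L\Gamma$ satisfies (M1). We apply the preceding results to $\tilde L$.

If $\gamma\le10^4$, then $\|G\|\le10^4r$ and $\langle e,Ge\rangle\ge-10^4r^2$, so (4) holds. This case covers (S2). Indeed, under (S2) the map $\tilde L^{-1}=\Gamma^{-1}L^{-1}\Gamma^{-1}$ also satisfies (M1). Since $(\tilde L^{-1}+I)^{-1}=I-G$, we get $m\le1$, and Proposition 4.1 gives $\gamma\le10^4$.

Now let $\gamma>10^4$. We first check that (12) holds. Under (M2), and hence under (S1) or (S3), this is Proposition 4.3.

Under (S4), write $\Gamma=P_a$ and take a Jordan frame of $a$. Its Peirce spaces are one-dimensional. Let $u$ be a unit vector in one of them. For $t\ge-1$, the map $\Gamma^{-1}(I+t\,u\otimes u)\Gamma^{-1}$ acts as a nonnegative scalar on every Peirce space. By **uniform nonsingularity**, $\tilde L+I+t\,u\otimes u$ is nonsingular. So $1+t\langle u,Gu\rangle\ne0$ for $t\ge-1$, and $\langle u,Gu\rangle<1$. Summing over the Peirce spaces gives $\operatorname{Tr}G\le r^2$, which implies (12).

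Put $\eta=1/(24\cdot10^4d)$. Propositions 4.1 and 4.2, together with (12), give

$$\frac d2\langle e,Ge\rangle\ge2\eta\gamma-C_1r\sqrt\gamma-C_1dr^2\ge\eta\gamma-\frac{C_1^2r^2}{4\eta}-C_1dr^2 .$$

Since $\|G\|\le r\gamma$, this is (4) with $C_0=2\cdot10^{18}$. ∎

## 5. An affine-scaling method

We use the short-step primal-dual affine-scaling method of Monteiro, Adler and Resende [17] with the scaling of Nesterov and Todd [19]; see [5] for the semidefinite version. The initial phase follows an auxiliary path backwards, as in [18]. The difference from the monotone case is that one step may change the gap by an arbitrarily small amount. We therefore measure progress by a potential that also contains $\log\det x$.

Put

$$\rho=\frac1{6C_0d^2r^{3/2}},\qquad k=C_0r^2+1.$$

Replace $R$ by $\max\{R,1/\rho\}$. Since $R\ge\dim\mathfrak J$, this multiplies $\log R$ by at most an absolute constant. The step length is

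$$\delta=\frac{\rho^2}{500\,k\log R}.$$

For $x,y\in\operatorname{int}K$ define

$$\mu=\frac{\langle x,y\rangle}r,\qquad \pi=\frac{\|P_{x^{1/2}}y-\mu e\|}{\mu},\qquad \Psi=\log\det x+k\log\mu .$$

We have $\pi^2=\langle y,P_xy\rangle/\mu^2-r$. So $\pi$ is unchanged by positive scalar factors, and by $(x,y)\mapsto(\Gamma x,\Gamma^{-1}y)$ for scalings $\Gamma$. The eigenvalues of $l_x^2-P_x$ are $(\lambda_i-\lambda_j)^2/4\ge0$. This gives the known inequality (cf. [20])

$$\mu\pi\le\|x\circ y-\mu e\|. \tag{13}$$

Let $w=P_{x^{-1/2}}(P_{x^{1/2}}y)^{1/2}$, so that $P_wx=y$. Set

$$\Gamma=P_{w^{-1/2}},\qquad v=\frac{\Gamma^{-1}x}{\sqrt\mu}=\frac{\Gamma y}{\sqrt\mu},$$

$$\xi=(\Gamma L\Gamma+I)^{-1}v,\qquad\zeta=v-\xi,\qquad\omega=\max\{\|\xi\|,\|\zeta\|\}.$$

A *step with sign* $\sigma\in\{1,-1\}$ replaces $(x,y)$ by

$$x^+=\sqrt\mu\,\Gamma(v+a\xi),\qquad y^+=\sqrt\mu\,\Gamma^{-1}(v+a\zeta),\qquad\text{where } a=\sigma\delta/\omega .$$

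Since $\zeta=\Gamma L\Gamma\xi$, a step leaves $y-Lx$ unchanged.

**Algorithm 5.1.**

1. Start from $x=y=e$. While $\mu<R^{14}$, take steps with sign $1$.
2. Replace $y$ by $Lx+q$.
3. While $\langle x,y\rangle>\varepsilon$, take steps with sign $-1$. Return $x$.

**Lemma 5.1.** *Assume that (4) holds for all scalings. If $x,y\in\operatorname{int}K$ and $\pi\le\rho$, then $x^+,y^+\in\operatorname{int}K$ and*

$$\pi^+\le\pi+2\delta^2,\qquad \sigma(\Psi^+-\Psi)\ge2\rho\delta .$$

*Moreover $\mu^+\le1.21\mu$, and $\mu^+\le\mu$ if $\sigma=-1$.*

*Proof.* We have $\|v\|^2=r$ and $\|v^2-e\|=\pi\le\rho$. Hence the eigenvalues of $v$ are at least $1/\sqrt2$, and

$$\|v-e\|\le\rho,\qquad\|v^{-1}-e\|\le2\rho.$$

Since $\|a\xi\|,\|a\zeta\|\le\delta\le\frac1{10}$, the new points are interior. Also $\omega\ge\sqrt r/2$, so $|a|\le2\delta$.

From $\xi+\zeta=v$ we get

$$(v+a\xi)\circ(v+a\zeta)=(1+a)v^2+a^2\,\xi\circ\zeta,\qquad \frac{\mu^+}\mu=1+a+\frac{a^2\langle\xi,\zeta\rangle}r .$$

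Both $\|a^2\xi\circ\zeta\|$ and $|a^2\langle\xi,\zeta\rangle|$ are at most $\delta^2$. By (13),

$$\pi^+\le\frac{(1+a)\pi+\delta^2}{1+a-\delta^2}\le\pi+2\delta^2 .$$

Since $\langle\xi,\zeta\rangle\le\|v\|^2/4$, we have $\mu^+/\mu\le(1+a/2)^2$. This proves the claims about $\mu^+$.

It remains to estimate the potential. We have

$$\log\det x^+-\log\det x=\log\det(e+aP_{v^{-1/2}}\xi),\qquad \|aP_{v^{-1/2}}\xi\|\le\sqrt2\,\delta .$$

For $|s|\le\frac12$ we have $|\log(1+s)-s|\le s^2$. So this difference is within $2\delta^2$ of $a\langle v^{-1},\xi\rangle$, and $\log(\mu^+/\mu)$ is within $6\delta^2$ of $a$. Therefore

$$\sigma(\Psi^+-\Psi)\ge\frac\delta\omega\big(\langle v^{-1},\xi\rangle+k\big)-8k\delta^2 . \tag{14}$$

Let $G=(\Gamma L\Gamma+I)^{-1}$, so that $\xi=Gv$. Estimate (4) reads

$$\langle e,Ge\rangle+k-1\ge6\rho\sqrt r\,\|G\|.$$

The bounds on $v$ give $|\langle v^{-1},Gv\rangle-\langle e,Ge\rangle|\le3\rho\sqrt r\,\|G\|$. Hence

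$$\langle v^{-1},\xi\rangle+k\ge1+3\rho\sqrt r\,\|G\|\ge3\rho\sqrt r\,(1+\|G\|)\ge3\rho\,\omega .$$

Substituting into (14) and using $8k\delta\le\rho$ completes the proof. ∎

**Proof of Theorem 1.1.** By Theorem 3.1, $\chi(L)<\infty$. By Theorem 4.1, Lemma 5.1 applies. Put

$$T=\Big\lfloor\frac{30k\log R}{\rho\delta}\Big\rfloor+1=O(k^2\rho^{-3}\log^2R)=O(d^6r^{17/2}\log^2R).$$

The choice of $\delta$ gives $2T\delta^2\le\rho/4$. Suppose that one of the two loops starts with $\pi\le\rho/2$. By induction, Lemma 5.1 applies to each of its first $T$ steps, and $\pi$ grows by at most $\rho/4$ in total. If all $T$ steps are taken, then $\sigma\Psi$ increases by more than $60k\log R$.

In the first loop $y-Lx=q_0:=e-Le$, and in the second $y-Lx=q$. Both vectors have norm at most $R^3$. By (2), every iterate with $\mu\le2R^{14}$ satisfies

$$\|x\|\le R\big(R^3+\sqrt{2r}\,R^7\big)\le R^{10},\qquad\|y\|\le R^{12},\qquad\Psi\le30k\log R . \tag{15}$$

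*The first loop.* It starts with $\pi=0$ and $\Psi=0$. By (15), it stops within $T$ steps. At that moment $\pi\le\rho/4$ and $R^{14}\le\mu\le1.21R^{14}$.

*The change of $y$.* By (2), $\|x\|\le2R^2\sqrt\mu$ at the end of the first loop. Hence $P_{x^{1/2}}y$ changes by a vector of norm at most

$$\|x\|\,\|q-q_0\|\le4R^5\sqrt\mu\le4\mu/R^2\le\rho\mu/8 .$$

The new $P_{x^{1/2}}y$ is within $3\rho\mu/8$ of $\mu e$, so the new $y$ lies in $\operatorname{int}K$. The value of $\mu$ changes by at most $\rho\mu/8$. Thus the second loop starts with $\pi\le\rho/2$ and $\mu\le2R^{14}$.

*The second loop.* Here $\mu$ does not increase, so (15) remains valid. As long as $\langle x,y\rangle>\varepsilon$, we have $\mu\ge R^{-2}$.

From $\pi\le\frac12$ we get $y-\frac\mu2x^{-1}\in K$. So every eigenvalue of $x$ is at least $\mu/(2\|y\|)\ge R^{-15}$, and therefore $\Psi\ge-30k\log R$. Together with (15), this shows that the second loop also stops within $T$ steps. ∎

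**Remark 5.1.** The proof uses only (4) and $\chi(L)<\infty$. The iteration bound therefore holds for every $L$ that satisfies (M1) and (M2) and has $\chi(L)<\infty$. This includes every monotone $L$ for which $\mathrm{LCP}_K(L,0)$ has only the zero solution, since $G(w)$ is then monotone.

## 6. Conclusion

We considered four characterizations of **P**-matrices by stability of unique solvability. Each yields a polynomial iteration bound for $\mathrm{LCP}_K(L,q)$: conditions (S1) and (S2) on every irreducible symmetric cone of rank at least two, and conditions (S3) and (S4) on the real semidefinite cone. The transformations covered can have arbitrarily large inverse Newton matrices, and their number of nonmonotone directions can be proportional to the rank.

We made no attempt to optimize the exponents or the constants, and the step length is far too small for practical use. Under (S3), the algorithm solves the problem over the cone, not the problems over the intervals. We do not know whether one added diagonal term suffices in (S1). We also do not know whether the **GUS**-property alone, or **uniform nonsingularity** alone, gives a polynomial bound on an irreducible cone.

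## References

[1] X. Chen and H. Qi. Cartesian P-property and its applications to the semidefinite linear complementarity problem. *Math. Program.*, 106:177–201, 2006.

[2] C. B. Chua, H. Lin, and P. Yi. Uniform nonsingularity and complementarity problems over symmetric cones. Research report, Nanyang Technological University, 2009.

[3] C. B. Chua and P. Yi. A continuation method for nonlinear complementarity problems over symmetric cones. *SIAM J. Optim.*, 20:2560–2583, 2010.

[4] R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, Boston, 1992.

[5] E. de Klerk, C. Roos, and T. Terlaky. Polynomial primal-dual affine scaling algorithms in semidefinite programming. *J. Comb. Optim.*, 2:51–69, 1998.

[6] M. E.-Nagy and L. A. Végh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.

[7] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, New York, 2003.

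[8] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[9] L. Faybusovich. Euclidean Jordan algebras and interior-point algorithms. *Positivity*, 1:331–357, 1997.

[10] M. S. Gowda and Y. Song. On semidefinite linear complementarity problems. *Math. Program.*, 88:575–587, 2000.

[11] M. S. Gowda and R. Sznajder. Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras. *Math. Oper. Res.*, 31:109–123, 2006.

[12] M. S. Gowda, R. Sznajder, and J. Tao. Some P-properties for linear transformations on Euclidean Jordan algebras. *Linear Algebra Appl.*, 393:203–232, 2004.

[13] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538, Springer, 1991.

[14] M. Kojima, S. Shindoh, and S. Hara. Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM J. Optim.*, 7:86–125, 1997.

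[15] Z. Luo and N. Xiu. Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones. *Sci. China Ser. A*, 52:1769–1784, 2009.

[16] H. Ma, L. A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

[17] R. D. C. Monteiro, I. Adler, and M. G. C. Resende. A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Math. Oper. Res.*, 15:191–214, 1990.

[18] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[19] Yu. Nesterov and M. J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Math. Oper. Res.*, 22:1–42, 1997.

[20] S. H. Schmieta and F. Alizadeh. Extension of primal-dual interior point algorithms to symmetric cones. *Math. Program.*, 96:409–438, 2003.

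[21] R. Sznajder, M. S. Gowda, and J. Tao. On the uniform nonsingularity property for linear transformations on Euclidean Jordan algebras. *J. Optim. Theory Appl.*, 153:306–319, 2012.

[22] W. H. Yang and X. Yuan. The GUS-property of second-order cone linear complementarity problems. *Math. Program.*, 141:295–317, 2013.
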